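# Phase Retrieval from Short-Time Fourier Measurements with Arbitrary Windows

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Cheng, Han, Sun and Shi attached a graph to the supports of a signal and a window family, and proved that it is connected whenever the signal is determined by its short-time Fourier magnitudes. In this paper, we ask when the converse holds regardless of the values of the windows. The answer is arithmetic. For signals of length $N$, the converse holds for all windows of supporting length at most $l$ if and only if the time step is one, $2l-1\le N$, and every prime factor of $N$ exceeds $l$. For windows whose support is an interval of length $l\le (N+1)/2$, the exact condition is $\gcd(N,l(l-1))=1$, and this criterion extends to all dimensions. For such windows and every $N$, the converse holds for all signals with aperiodic support. We also give a reconstruction algorithm for prime $N$, and an error estimate that is uniform in the signal and the windows.

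## I. Introduction

In ptychography and audio processing, one observes only the Fourier magnitudes of windowed pieces of a signal. We consider signals ${\bf x}\in\mathbb C^N$, $N\ge2$, and nonzero windows ${\bf w}\in\mathbb C^N$, all extended to $\mathbb Z$ with period $N$. For a separation parameter $L$ dividing $N$, the short-time Fourier transform (STFT) is

$$X_{\bf w}(Lm,k)=\frac1N\sum_{n=0}^{N-1}x(n)w(Lm-n)e^{-2\pi \mathrm{i}kn/N}.$$

Given a family ${\bf W}=\{{\bf w}_r\}_{r=1}^R$, we call ${\bf x}$ *phase retrievable* if every signal with the same measurements

$$|X_{{\bf w}_r}(Lm,k)|,\qquad 1\le r\le R,\quad 0\le m<N/L,\quad 0\le k<N, \tag{1.1}$$

is a unimodular multiple of ${\bf x}$.

The *supporting length* $l({\bf w})$ is the least number of cyclically consecutive indices that contain the support of ${\bf w}$. A window is *short* if $2l({\bf w})-1\le N$, and *solid* if it is nonzero at all of those indices.

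Li, Cheng, Han, Sun and Shi [1] introduced the graph $\mathcal G({\bf x},{\bf W},L)$ on the support $V({\bf x})\subset\mathbb Z_N$. Distinct vertices $n,n'$ are adjacent if $w_r(Lm-n)w_r(Lm-n')\ne0$ for some $r,m$. Its connectivity is necessary for phase retrievability [1, Theorem II.1]. Their sufficient condition [1, Theorem III.1] asks for more in two respects. The subgraph generated by the endpoints of the windows must be connected, and the windows must satisfy a rank condition. For $L=1$ the latter reads

$$\sum_{r=1}^R\Big|\sum_{n=0}^{N-1}|w_r(n)|^2e^{-2\pi \mathrm{i}kn/N}\Big|^2\ne0\quad\text{for all }k. \tag{1.2}$$

We say that ${\bf W}$ has the *connectivity property* if every nonzero signal with connected $\mathcal G({\bf x},{\bf W},L)$ is phase retrievable. The graph sees only supports. It is therefore natural to ask when this property holds with no assumption on the values of the windows.

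The converses that we know of restrict either those values or the signal. For $L=1$, a window has the connectivity property if its ambiguity function is nonzero throughout the strip of time shifts smaller than $l({\bf w})$ ([2], [3], see also [4, Theorem 2.4]). Signals without zeros can be recovered under weaker conditions that still include (1.2) ([5], [6]). For solid windows, one can proceed recursively from a run of zeros about as long as the window ([3], [7]). Other results concern almost all signals [8], or specially chosen pairs of windows [9].

In Section II, we determine all triples $(N,L,l)$ for which every family with supporting lengths at most $l$ has the connectivity property (Theorem 2.1). In particular, for prime $N$ and $L=1$, the necessary condition of [1] is sufficient for all short windows. Conditions on the least prime factor of $N$ appear in [10, Lemma III.3] and [6, Proposition 2.2], where they exclude ambiguity zeros for rectangular windows and difference sets. Our theorem allows such zeros, so its proof cannot rely on deconvolution.

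In Section III, we treat solid windows. Theorem 3.1 gives the exact criterion, and shows that only signals with periodic support can be exceptional. Theorem 3.3 lists the exceptional supports under (1.2), and Theorem 3.4 extends the criterion to higher dimensions. In Section IV, we give the algorithm and the error estimate.

Notation: $H[A,B]$ is the submatrix of $H$ with rows $A$ and columns $B$. The *lag* of the entry $H(n,n')$ is $n'-n$. The set $\mathcal H$ consists of the matrices on $\mathbb Z\times\mathbb Z$ that have rank at most two and period $N$ in each variable. Subsets of $\mathbb Z_N$ are identified with periodic subsets of $\mathbb Z$.

## II. A Criterion for Arbitrary Windows

Let ${\bf w}$ be supported in $[a,a+b]+N\mathbb Z$, where $b=l({\bf w})-1$. Put

$$g(j)=w(a+b-j),\qquad S=\{0\le j\le b:\ g(j)\neq0\},\qquad T_d=S\cap(S-d).$$

The *blocks* of ${\bf w}$ are the sets $s+S$ with $s=Lm-a-b$, $m\in\mathbb Z$. Two vertices of $\mathcal G({\bf x},{\bf W},L)$ are adjacent exactly when they have representatives in a common block.

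**Theorem 2.1.** *Let $2\le l\le N$ and let $L$ divide $N$. Every family of windows with supporting lengths at most $l$ has the connectivity property if and only if*

$$L=1,\qquad 2l-1\le N,\qquad\text{and every prime factor of $N$ exceeds $l$.} \tag{2.1}$$

Together with [1, Theorem II.1], this gives the following.

**Corollary 2.2.** *Let $N$ be an odd prime, $L=1$, and let ${\bf W}$ be any family of short windows. A nonzero signal ${\bf x}$ is phase retrievable if and only if $\mathcal G({\bf x},{\bf W},1)$ is connected.*

For example, when $N\ge5$ the corollary covers every window with $|{\bf w}|^2=(1,2\cos(\pi/N),1,0,\ldots,0)$. These windows violate (1.2) at $k=(N\pm1)/2$.

We use the standard reduction to matrices of rank two ([11], [12]). With $s=Lm-a-b$ and $z=e^{-2\pi \mathrm{i}k/N}$, we have

$$N^2|X_{\bf w}(Lm,k)|^2=\Big|\sum_{j\in S}x(s+j)g(j)z^j\Big|^2=\sum_{|d|\le b}\gamma(s,d)z^{-d}, \tag{2.2}$$

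where

$$\gamma(s,d)=\sum_{j\in T_d}g(j)\overline{g(j+d)}\,x(s+j)\overline{x(s+j+d)}. \tag{2.3}$$

For a short window the integers $|d|\le b$ are distinct modulo $N$, so the measurements determine $\gamma$. Thus ${\bf x}$ and ${\bf y}$ have the same measurements for ${\bf w}$ if and only if the Hermitian matrix

$$H(n,n')=x(n)\overline{x(n')}-y(n)\overline{y(n')}, \tag{2.4}$$

which belongs to $\mathcal H$, satisfies

$$\sum_{j\in T_d}g(j)\overline{g(j+d)}\,H(s+j,s+j+d)=0 \tag{2.5}$$

for all blocks $s+S$ and all $d$. We will use two observations repeatedly.

**(A)** Suppose that the blocks cover $\mathbb Z$, that (2.4) satisfies $H[B,B]=0$ for every block $B$, and that $\mathcal G({\bf x},{\bf W},L)$ is connected. Then ${\bf y}$ is a unimodular multiple of ${\bf x}$. Indeed, $|y(n)|=|x(n)|$ for all $n$, and $y(n)/x(n)$ has the same value at both ends of every edge.

**(B)** A matrix of rank at most two that vanishes at all lags greater than $d$ has at most two nonzero entries at lag $d$. Three such entries would form the diagonal of an invertible triangular submatrix. This device is known from constructions of matrix spaces without elements of low rank ([12], [13]).

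The proof of Theorem 2.1 requires two lemmas.

**Lemma 2.3.** *Suppose that $H\in\mathcal H$ has no zero row and no zero column, and that $H(n,n\pm b)=0$ for all $n$. Then $\gcd(2b,N)>1$.*

*Proof.* The vectors in the row space that vanish at the coordinate $n+b$ form a proper subspace, which has dimension at most one. It contains the nonzero rows $n$ and $n+2b$, so these rows are proportional. If $\gcd(2b,N)=1$, then all rows are proportional to row $0$, and column $b$ is zero. ∎

**Lemma 2.4.** *Assume (2.1) and $l({\bf w})\le l$. Let $H(n,n')$ be defined for $n'-n\in S-S$, Hermitian, and not identically zero, with $H(n+N,n'+N)=H(n,n')$. Suppose that $H$ satisfies (2.5) and has rank at most two on each block. Let $d$ be the largest lag of a nonzero entry. Then*

$$0<d<b,\qquad |T_d|=2,\qquad H(n,n+d)\ne0\ \text{ for all }n.$$

We first deduce the theorem, and prove Lemma 2.4 at the end of the section.

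*Proof of Theorem 2.1.* Assume (2.1). Let ${\bf x}$ and ${\bf y}$ have the same measurements, and define $H$ by (2.4). Suppose that $H$ is nonzero on a block of some window. By Lemma 2.4, we have $b\geq1$, and $H$ has no zero row or column. Since $T_b=\{0\}$, equation (2.5) gives $H(n,n\pm b)=0$ for all $n$. But $\gcd(2b,N)=1$ by (2.1), which contradicts Lemma 2.3. Hence $H$ vanishes on all blocks, and (A) applies.

For the converse, we give three examples.

*(a) $L\ge2$.* Take $w(-1)=w(0)=1$, with all other entries zero. The blocks are $\{Lm,Lm+1\}$. The signals $(1,2,0,\ldots,0)$ and $(2,1,0,\ldots,0)$ have connected graphs and the same measurements.

*(b) $L=1$, and $N$ has a divisor $q$ with $2\le q\le l$.* Take a rectangular window whose length $l'\le l$ is a multiple of $q$. Let ${\bf x}$ and ${\bf y}$ be the $q$-periodic extensions of $(1,2,0,\ldots,0)$ and $(2,1,0,\ldots,0)$. Their graphs are connected. For ${\bf x}$, the polynomial in (2.2) has the form

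$$(1+z^q+\cdots+z^{l'-q})(z^{j}+2z^{j'}).$$

For ${\bf y}$, the last factor is replaced by $2z^{j}+z^{j'}$. The two polynomials have the same modulus on the unit circle.

*(c) $L=1$, $N$ is odd, and $2l-1>N$.* Put $b=(N+1)/2\le l-1$. The positive trigonometric polynomial

$$3+\cos b\theta-\cos(b-1)\theta$$

equals $3$ on $2\pi\mathbb Z/N$. By the Fejér–Riesz theorem, it is $|\sum_{j=0}^bg(j)e^{-\mathrm{i}j\theta}|^2$ for some $g$ with $g(0)g(b)\ne0$. For the corresponding window, $x(n)=1$ and $y(n)=e^{2\pi \mathrm{i}n/N}$ have the same measurements. Their graph is connected because $\gcd(b,N)=1$.

Example (b) includes every even $N$ with $L=1$, so these examples cover all failures of (2.1). ∎

**Remark 2.5.** The rank condition of [1] does not repair the case $L\ge2$. For $N\ge6$, take the rectangular window with blocks $\{Lm,Lm+1,Lm+2\}$, and add the unit impulses at $0,\ldots,L-1$. The impulses ensure the rank condition. Nevertheless $(1,\mathrm i,1,0,\ldots,0)$ and its conjugate have the same measurements. This is a discrete instance of the construction of Grohs and Liehr [14].

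*Proof of Lemma 2.4.* Hermitian symmetry gives $d\ge0$, and $T_b=\{0\}$ gives $d<b$. By (B), each sum (2.5) at lag $d$ has at most two nonzero terms. Hence it has either no nonzero term, or exactly two, which are negatives of each other.

Such a relation survives every multiplicative map that fixes $-1$. Let $\Gamma$ be the group of roots of unity whose order is a power of two. It is divisible, hence injective as an abelian group. The identity of $\Gamma$ therefore extends to a homomorphism $\chi:\mathbb C^*\to\Gamma$. Set $\chi(0)=0$, and put

$$c_j=\chi\big(g(j)\overline{g(j+d)}\big),\qquad f(n)=\chi\big(H(n,n+d)\big).$$

Since $\chi(-1)=-1$, we obtain

$$\sum_{j\in T_d}c_jf(s+j)=0\quad\text{for all }s.$$

Write $f(n)=\sum_{\omega^N=1}\hat f(\omega)\omega^n$ and $P(z)=\sum_{j\in T_d}c_jz^j$. Then $\hat f(\omega)P(\omega)=0$ for every $\omega$.

Let $p$ be the least prime factor of $N$. By (2.1), $N$ is odd and $\deg P\le p-2$. The coefficients of the nonzero polynomial $P$ lie in $\mathbb Q(e^{2\pi \mathrm{i}/M})$ for some power $M$ of two. An $N$-th root of unity $\omega$ of order $n>1$ has degree

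$$\varphi(Mn)/\varphi(M)=\varphi(n)\ge p-1$$

over this field, where $\varphi$ is Euler's function. Hence $P(\omega)\ne0$ whenever $\omega\neq1$.

It follows that $f$ is constant, and the constant is nonzero by the choice of $d$. Thus $H(n,n+d)\ne0$ for all $n$. Every term of (2.5) at lag $d$ is now nonzero, so $|T_d|=2$.

Finally, if $d=0$, then $S=\{0,b\}$. By (2.5), the nonzero real numbers $H(n,n)$ and $H(n+b,n+b)$ have opposite signs for all $n$. This is impossible for odd $N$. ∎

## III. A Criterion for Solid Windows

Call ${\bf W}$ a *staggered family of length $l$* if its windows are solid, have supporting length $l$, and their left endpoints cover all residues modulo $L$. Then every interval of $l$ integers is a block. Such a family needs only $R=L$ windows, the least number allowed by the rank condition of [1]. For $L=1$, a single solid window is a staggered family.

A subset of $\mathbb Z_N$ is *aperiodic* if no nonzero translation preserves it.

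**Theorem 3.1.** *Let $2\le l\le(N+1)/2$ and let $L$ divide $N$.*

1. *For every staggered family of length $l$, every signal with aperiodic support and connected graph is phase retrievable.*
2. *All staggered families of length $l$ have the connectivity property if and only if $\gcd(N,l(l-1))=1$.*

For instance, a signal with exactly one zero entry is phase retrievable for every $N$ and every such family. When $N=2l-1$, the graph is complete and the gcd condition is automatic.

**Corollary 3.2.** *Let $N\ge3$ be odd and $L=1$. For every solid window of supporting length $(N+1)/2$, all signals in $\mathbb C^N$ are phase retrievable.*

By [1, Corollary II.2], no shorter window does this.

Under (1.2), the exceptional supports can be listed completely. Note that for solid windows and $L=1$, the graph depends only on $V({\bf x})$ and the largest supporting length.

**Theorem 3.3.** *Let $L=1$ and $1\le l_1,\ldots,l_R\le(N+1)/2$. Let $V\subset\mathbb Z_N$ be a nonempty set whose graph for solid windows of these lengths is connected. The following are equivalent.*

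1. *For some solid windows of these lengths satisfying (1.2), some signal with support $V$ is not phase retrievable.*
2. *The set $V$ is a coset of $q\mathbb Z_N$ for a divisor $q$ of $N$, every $l_r>q$ is a multiple of $q$, and the numbers $N/q$ and $l_r/q-1$, for $l_r>q$, have a common divisor greater than one.*

The case $q=1$ shows that the coprimality hypothesis in [5, Theorem 1] and [1, Corollary III.2] is sharp even for solid windows. When the support is not a coset, no such hypothesis is needed.

The STFT, the graph and the connectivity property are defined in the same way on $\mathbb Z_{N_1}\times\cdots\times\mathbb Z_{N_D}$. There we use all positions and all frequencies.

**Theorem 3.4.** *Let $2\le l_\nu\le(N_\nu+1)/2$ for $1\le\nu\le D$. Every window whose support is an $l_1\times\cdots\times l_D$ box has the connectivity property if and only if $\gcd(N_\nu,l_\nu(l_\nu-1))=1$ for all $\nu$.*

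The proofs use only one consequence of (2.5). Take the blocks to be all intervals of $l$ integers, or all translates of the box in dimension $D$. Call a matrix $H$ *balanced* if there is no block $B$ such that $H[B,B]$ has exactly one nonzero entry at some lag. The next lemma does not assume Hermitian symmetry, which will be important for the induction on $D$.

**Lemma 3.5.** *Let $l\geq2$, and let $H\in\mathcal H$ be balanced and nonzero on some block. Let $d$ be the largest lag in $(-l,l)$ of a nonzero entry. Then $d\ge0$, and there is an increasing sequence $(u_i)_{i\in\mathbb Z}$ such that*

$$u_{i+2}=u_i+l-d,\qquad H(u_i,u_i+d)\ne0,\qquad H(u_i,u_{i+1}+d)=0. \tag{3.1}$$

*The nonzero rows of $H$ are exactly the $u_i$, and the nonzero columns are exactly the $u_i+d$. Moreover, $\gcd(N,l(l-1))>1$.*

*Proof.* Put $t=l-|d|$, and let $(u_i)$ enumerate the nonempty periodic set $U=\{n:H(n,n+d)\neq0\}$ in increasing order. By (B) and balance, every interval of $t$ integers contains zero or two points of $U$. Applying this to $[u_i,u_i+t)$ and then to $(u_i,u_i+t]$ gives $u_{i+2}=u_i+t$.

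The entry $H(u_i,u_{i+1}+d)$ has lag in $(d,l)$, so it vanishes. If $d<0$, the same is true of $H(u_i,u_{i+2}+d)$, and we obtain an invertible triangular submatrix of order three. Hence $d\ge0$, and (3.1) holds.

Factor $H(n,n')=\xi(n)^\top\eta(n')$ with $N$-periodic maps $\xi,\eta:\mathbb Z\to\mathbb C^2$. Let $E(n)$ and $F(n)$ be the spans of $\xi(n)$ and $\eta(n)$, and write $\perp$ for orthogonality under this bilinear form. Then

$$E(u_i)\not\perp F(u_i+d),\qquad E(n)\perp F(n')\ \text{ for } d<n'-n<l. \tag{3.2}$$

The next paragraph uses only (3.2) and $u_{i+2}=u_i+l-d$. It applies to arbitrary subspaces $E(n),F(n)$ of $\mathbb C^2$.

The spaces $E(u_i)$ and $F(u_{i+1}+d)$ are nonzero and orthogonal, so both are lines. The first relation in (3.2) then gives $E(u_i)\ne E(u_{i+1})$ and $F(u_i+d)\ne F(u_{i+1}+d)$. If $u_{i-1}<n<u_i$, then $E(n)$ is orthogonal to both $F(u_i+d)$ and $F(u_{i+1}+d)$, because $u_{i+1}+d=u_{i-1}+l$. Hence $E(n)=0$. Likewise, if $u_{i+1}+d<n<u_{i+2}+d=u_i+l$, then $F(n)$ is orthogonal to $E(u_i)$ and $E(u_{i+1})$, so $F(n)=0$. Therefore

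$$\dim E(n)=\dim F(n+d)=\begin{cases}1,&n\in U,\\0,&n\notin U.\end{cases} \tag{3.3}$$

Thus the set of nonzero rows is $U$, and the set of nonzero columns is $U+d=U+l$. Applying this conclusion to the transpose of $H$ gives $U+2l=U$.

If $\gcd(N,l(l-1))=1$, then $N$ is coprime to both $2l$ and $2(l-1)$. The first fact gives $U=\mathbb Z$. Balance gives $H(n,n\pm(l-1))=0$, so the second fact contradicts Lemma 2.3. ∎

*Proof of Theorem 3.1.* Suppose that ${\bf x}$ has a connected graph, and that ${\bf y}$ has the same measurements but is not a unimodular multiple of ${\bf x}$. By (2.5) and (A), Lemma 3.5 applies to the matrix (2.4). This proves sufficiency in part 2.

By (3.1), $H$ has rank two. Hence ${\bf x}$ and ${\bf y}$ are linearly independent, and the set of nonzero rows is $U=V({\bf x})\cup V({\bf y})$. Hermitian symmetry gives $U=U+d=U+l$. There is thus an integer $K\ge2$ with

$$u_{i+K}=u_i+l,\qquad u_{i+K-2}=u_i+d. \tag{3.4}$$

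Put $\rho_i=y(u_i)/x(u_i)\in\mathbb C\cup\{\infty\}$. Then $H(u_i,u_j)=0$ exactly when $\rho_j=1/\overline{\rho_i}$. By (3.1) and (3.4),

$$\rho_{i+K-1}=1/\overline{\rho_i}\quad\text{and}\quad\rho_{i+1}\ne\rho_i\qquad\text{for all }i. \tag{3.5}$$

In particular, $(\rho_i)$ has period $2K-2$. Since $u_{i+2K-2}=u_i+l+d$, the set $V({\bf x})=\{u_i:\rho_i\ne\infty\}$ is invariant under translation by $l+d$. By (3.1) we have $d\le l-2$, so $0<l+d<N$. This proves part 1.

It remains to prove necessity in part 2. It suffices to find a counterexample for $L=1$, since $L$ consecutive translates of its window form a staggered family. If $\gcd(N,l)>1$, use example (b) of Section II with $l'=l$.

If $\gcd(N,l-1)>1$, we use a Huffman sequence [15]. For $0<\tau<1$ and $b\geq 2$, all $b+1$ coefficients of

$$P_b(z)=(z-\tau)\sum_{j=0}^{b-1}\tau^jz^j$$

are nonzero. On the unit circle, $|P_b(z)|=|1-\tau^bz^b|$. Hence

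$$|P_b(\zeta z)|=|P_b(z)|\qquad\text{whenever } |z|=1,\ \zeta^b=1. \tag{3.6}$$

Let $g$ be the coefficient sequence of $P_{l-1}$, and choose $\zeta\ne1$ with $\zeta^{l-1}=\zeta^N=1$. By (2.2) and (3.6), the signals $x(n)=1$ and $y(n)=\zeta^n$ have the same measurements. Their graph is connected. ∎

*Proof of Theorem 3.3.* Assume statement 1, and let ${\bf x},{\bf y}$ witness the failure, with $V({\bf x})=V$. Taking the Fourier transform of (2.5) at lag zero and using (1.2), we get $|{\bf x}|=|{\bf y}|$. Hence $|V|\geq2$, and the longest window has length $l\geq2$.

Apply the preceding proof to that window. Now $U=V$ and $|\rho_i|=1$. By (3.5), $(\rho_i)$ has period $K-1$, and $K\ge3$.

The gaps $u_{i+1}-u_i$ have periods $2$ and $K$. Suppose that they are not constant. Then $K$ is even and $K\geq4$. With $t=l-d$,

$$u_{j+2h}-u_j=ht,\qquad u_{j+2h+1}-u_j=ht+(u_{j+1}-u_j).$$

Both gaps lie strictly between $0$ and $t$. So the lag $u_{j'}-u_j$ determines $j'-j$, and it also determines the parity of $j$ when $j'-j$ is odd.

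The block $[u_i,u_i+l)$ meets $V$ in $u_i,\ldots,u_{i+K-1}$. Among these points, $(u_{i+1},u_{i+K-2})$ is therefore the only pair with its lag. Balance gives $H(u_{i+1},u_{i+K-2})=0$ for all $i$, so $(\rho_i)$ also has period $K-3$. The odd numbers $K-1$ and $K-3$ are coprime. Thus $(\rho_i)$ is constant, contrary to (3.5).

Hence all gaps have the same value $q$, which divides $N$. Each window with $l_r>q$ has a connected graph on $V$ by itself. Applying (3.4) and (3.5) to it shows that $q$ divides $l_r$ and that $(\rho_i)$ has period $l_r/q-1$. This nonconstant sequence also has period $N/q$, and statement 2 follows.

Conversely, assume statement 2. Let $\zeta$ be a root of unity whose order is the common divisor. For a fixed $v\in V$, put $x(v+qj)=1$ and $y(v+qj)=\zeta^j$, with zeros elsewhere. Write $Q_n(z)=\sum_{j=0}^{n-1}\tau^jz^j$, and let $g_r$ be the coefficient sequence of

$$P_{l_r/q-1}(z^q)\,Q_q(z)\quad\text{if }l_r>q,\qquad\qquad Q_{l_r}(z)\quad\text{if }l_r\le q.$$

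These windows are solid and have the prescribed lengths. They tend to unit impulses as $\tau\to0$, so they satisfy (1.2) for small $\tau$.

For a window of the first kind, the polynomial in (2.2) involves only one term of $Q_q$, and (3.6) shows that the measurements agree. A block of the second kind contains at most one point of $V$. Hence ${\bf x}$ and ${\bf y}$ have the same measurements, and they are not proportional. ∎

*Proof of Theorem 3.4.* If the gcd condition fails in one coordinate, take the counterexample of Theorem 3.1 in that coordinate. Form its tensor product with constant signals and rectangular windows in the others. The STFT factors, and the graph remains connected.

Now assume the gcd conditions. Equation (2.5) and observation (A) hold in every dimension. It therefore suffices to prove the following claim: *every balanced matrix on $\mathbb Z^D\times\mathbb Z^D$ that has rank at most two, and is $\prod_\nu N_\nu\mathbb Z$-periodic in each variable, vanishes on all blocks.* For $D=1$ this is Lemma 3.5. We argue by induction on $D$.

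Let $B$ range over the translates of the $l_2\times\cdots\times l_D$ box, and put

$$H_B(s,s')=H[\{s\}\times B,\ \{s'\}\times B].$$

For every interval $I$ of $l_1$ integers and every integer $e$,

$$\sum_{s:\ s,\,s+e\in I}\operatorname{rank}H_B(s,s+e)\ne1. \tag{3.7}$$

Indeed, a matrix of rank one has support of the form $A\times A'$. The lag $\max A'-\min A$, in the lexicographic order, occurs there exactly once. A sum equal to one would thus contradict balance on $I\times B$.

Suppose that the claim fails. Let $d$ be the largest value of $s'-s$ in $(-l_1,l_1)$ for which some $H_B(s,s')$ is nonzero. After transposing $H$ if necessary, we may assume $d\ge0$. Put $t=l_1-d$ and $r_B(s)=\operatorname{rank}H_B(s,s+d)$.

The rank of a block triangular matrix is at least the sum of the ranks of its diagonal blocks. Together with (3.7), this shows that the sum of any $t$ consecutive values of $r_B$ is zero or two.

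*Case 1: $r_B(s)\ne1$ for all $B$ and $s$.* Among $t$ consecutive matrices $H_B(s,s+d)$, at most one is nonzero. For each fixed $s$, the matrix $(v,v')\mapsto H((s,v),(s+d,v'))$ is therefore balanced in dimension $D-1$. By induction it vanishes on all blocks, contrary to the choice of $d$.

*Case 2: $r_B(u)=1$ for some $B$ and $u$.* Fix this $B$. The interval $[u,u+t)$ contains exactly one other point where $r_B$ is nonzero, and its value there is one. The interval $(u,u+t]$ then gives $r_B(u+t)=1$. By repetition and periodicity, $r_B$ is the indicator of an increasing sequence $(u_i)$ with $u_{i+2}=u_i+t$.

Factor $H=\xi^\top\eta$ with periodic maps $\xi,\eta:\mathbb Z^D\to\mathbb C^2$. Let $E(s)$ and $F(s)$ be the spans of their values on $\{s\}\times B$. These spaces satisfy (3.2) with $l=l_1$, so by (3.3) they all have dimension at most one.

Choose $N_1$-periodic spanning vectors $\xi_0(s)$ and $\eta_0(s)$, taking zero for the zero space. Set $h(s,s')=\xi_0(s)^\top\eta_0(s')$. Then $H_B(s,s')$ has rank one if $h(s,s')\ne0$, and vanishes otherwise. By (3.7), $h$ is balanced in dimension one. Since $h(u,u+d)\ne0$, this contradicts Lemma 3.5. ∎

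## IV. Reconstruction Algorithm and Error Estimates

Let $N$ be an odd prime, let $L=1$, and let the windows be short. To recover a signal with a connected graph, it is enough to find, for each window, the products

$$Y_d(n)=x(n)\overline{x(n+d)},\qquad d\in S-S,\quad d\ge0.$$

The magnitudes are then given by $Y_0$, and the phases are propagated along a spanning tree. For $b=0$, equation (2.3) gives $Y_0$ directly, so let $b\geq1$.

Tao's uncertainty principle [16] states that $|\operatorname{supp}f|+|\operatorname{supp}\hat f|\ge N+1$ for every nonzero $f$ on $\mathbb Z_N$. For fixed $d$, (2.3) is a convolution equation for $Y_d$ whose filter has $|T_d|$ nonzero entries. The Fourier transform of this filter has at most $|T_d|-1$ zeros. By a second application of the principle, a nonzero solution of the homogeneous equation has at most $|T_d|-2$ zeros. This proves:

**(C)** Equation (2.3), together with any $|T_d|-1$ values of $Y_d$, determines $Y_d$.

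Let $\alpha_s$ and $\beta_s$ be the first and last points of $V({\bf x})$ in the block $s+S$. Their distance $\sigma_s$ is known from the data, since it is the largest $d$ with $\gamma(s,d)\ne0$. Put $\sigma_s=-1$ if the block misses $V({\bf x})$. The algorithm for one window is as follows.

1. Read $Y_b$ from (2.3). If it has no zero, use $|x(0)|^2=\prod_{j=0}^{N-1}|Y_b(jb)|^{(-1)^j}$, recover ${\bf x}$ along the cycle $0,b,2b,\ldots$, and stop.

2. Choose $s_0$ for which $\sigma=\sigma_{s_0}$ is smallest. For $d>\sigma$, the sequence $Y_d$ vanishes on $s_0+T_d$. Find it by (C).

3. If $\sigma\ge0$, then $Y_\sigma$ has exactly one nonzero value on $s_0+T_\sigma$. Start one run for each possible position of that value, and find $Y_\sigma$ by (C) from the remaining zeros.

4. Treat the lags $d<\sigma$ in decreasing order. Read $\alpha_s$ and $\beta_s$ from $Y_{\sigma_s}$. For every $s$ and every $n\in s+T_d$ other than $\alpha_s$ and $\beta_s-d$, use
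$$Y_d(n)=\begin{cases}\dfrac{Y_{n+d-\alpha_s}(\alpha_s)\,Y_{\beta_s-n}(n)}{Y_{\sigma_s}(\alpha_s)},&\alpha_s<n<\beta_s-d,\\[2mm]0,&\text{otherwise.}\end{cases}$$
Then find $Y_d$ by (C).

5. Discard any run in which a step cannot be carried out. From each remaining run, form a signal by propagating phases along a spanning forest. Return the products of a signal that reproduces the measurements of this window.

**Theorem 4.1.** *For every signal, the algorithm returns the correct products. It solves at most $l({\bf w})^2$ linear systems, each with $N$ unknowns.*

*Proof.* The proof of Theorem 2.1 shows that any signal reproducing the measurements has the correct products. It remains to show that the run with the correct choice in step 3 succeeds.

The formula in step 4 follows from the definition of $Y_d$, and involves only lags in $S-S$ greater than $d$. Let $J\subset\mathbb Z_N$ be the set of indices at which it supplies a value, and put $t=|T_d|<N$. We need $|J|\ge t-1$, which is trivial for $t=1$.

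Every translate of $T_d$ contains at least $t-2$ points of $J$, so $t|J|\ge N(t-2)$. For $t\ge3$, this gives $|J|>t-2$. If $t=2$ and $J$ is empty, then $\alpha_s=s+\min T_d$ for all $s$. In that case ${\bf x}$ has no zero, and the algorithm has already stopped at step 1.

There are at most $l({\bf w})$ runs, and each treats at most $l({\bf w})$ lags. ∎

Error bounds based on deconvolution, such as [1, Theorem IV.1], deteriorate as the windows approach a failure of (1.2). Under (2.1), the problem itself does not deteriorate.

**Theorem 4.2.** *Assume (2.1), and let $0<\kappa\le1$. There is a constant $C=C(N,\kappa)$ with the following property. Suppose that the windows have supporting lengths at most $l$, and that their nonzero entries have moduli in $[\kappa,1]$. If the squares of the measurements (1.1) of ${\bf x}$ and ${\bf y}$ differ by at most $\epsilon$, then*

$$\big|x(n)\overline{x(n')}-y(n)\overline{y(n')}\big|\le C\epsilon \tag{4.1}$$

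*whenever $n$ and $n'$ lie in a common block. If moreover $\mathcal G({\bf x},{\bf W},1)$ is connected and $C\epsilon<\mu:=\min_{n\in V({\bf x})}|x(n)|^2$, then for some real $\theta$,*

$$\Big|\frac{y(n)}{|y(n)|}-e^{\mathrm i\theta}\frac{x(n)}{|x(n)|}\Big|\le\frac{2NC\epsilon}{\mu},\qquad n\in V({\bf x}). \tag{4.2}$$

*Proof.* There are finitely many possible sets $S$, so it suffices to prove (4.1) for one window with a fixed $S$.

Suppose that no constant works. After scaling, we obtain windows $g_\nu$ and matrices $H_\nu$ of the form (2.4) such that the largest modulus of an entry of $H_\nu$ on the blocks is one, while the left sides of (2.5) tend to zero.

Pass to a subsequence along which $g_\nu$ converges, and so do the entries of $H_\nu$ at lags in $S-S$. The limiting window has support $S$, and the limiting entries $H$ satisfy the hypotheses of Lemma 2.4. Hence there is $0<d<b$ with $T_d=\{j,j+e\}$, $e>0$, and $H(n,n+d)\ne0$ for all $n$.

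We show that the entries outside the blocks also stay bounded. Put $I_n=\{n,n+e\}$. Both $I_n$ and $I_{n+d}$ lie in the block $n-j+S$, and $H[I_n,I_{n+d}]$ is triangular and invertible. Since $H_\nu$ has rank at most two, for large $\nu$ we have

$$H_\nu[I_{n+d},\{n'\}]=H_\nu[I_{n+d},I_{n+d}]\;H_\nu[I_n,I_{n+d}]^{-1}\;H_\nu[I_n,\{n'\}].$$

The first two factors on the right are bounded in $\nu$, and so is the third when $n=n'$. As $\gcd(d,N)=1$, iterating at most $N$ times bounds every entry of $H_\nu$.

A further subsequence therefore converges to a matrix in $\mathcal H$. It has no zero row or column, and it vanishes at the lags $\pm b$. This contradicts Lemma 2.3 and proves (4.1).

For nonzero $u,v\in\mathbb C$, we have $\big|u/|u|-v/|v|\big|\le2|u-v|/|u|$. By (4.1), ${\bf y}$ has no zero on $V({\bf x})$, and the relative phases of ${\bf x}$ and ${\bf y}$ along an edge differ by at most $2C\epsilon/\mu$. Summing along paths from a fixed vertex gives (4.2). ∎

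**Remark 4.3.** If the squared measurements carry noise of size at most $\epsilon/2$, Theorem 4.2 applies to every signal that fits the data within that size. It makes no claim about running the algebraic algorithm on noisy data. The constant $C$ comes from compactness and is not explicit.

## V. Conclusions

Whether connectivity of the support graph guarantees phase retrieval for all windows is decided by the arithmetic of the signal length. For arbitrary short windows and $L=1$, the obstruction is a prime factor of $N$ not exceeding $l$. For solid windows it is a common factor of $N$ and $l(l-1)$, and on $\mathbb Z_N$ it affects only signals with periodic support. We leave open the analogue of Theorem 2.1 for arbitrary window supports in higher dimensions, and the size of the constant in Theorem 4.2.
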